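# Trees and networks with general hop restrictions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We are given a cost metric on $n$ vertices and, for some pairs of vertices, a bound on the number of edges in a path that joins them. Hassin and Levin gave a constant factor approximation for the cheapest spanning tree that obeys such bounds, when every bound is 1 or 2. We study general bounds. If the solution must be a spanning tree, then approximation within $n^{1-\varepsilon}$ is NP-hard, even when every bound equals 3. If cycles are allowed, then a randomized polynomial algorithm meets arbitrary bounds exactly, at an expected cost of $O(\log n\log\log n)$ times the optimum. This ratio is nearly best possible: unless $NP\subseteq BPTIME(n^{O(\log n)})$, no polynomial algorithm achieves $(\log n)^{1-\varepsilon}$, again even when every bound equals 3.

**Keywords:** Hop restriction, Spanning tree, Network design, Approximation algorithm, Hardness of approximation.

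## 1 Introduction

Consider a set $V$ of $n$ vertices, a cost metric $d$ on $V$, and a symmetric matrix of *requirements* $u_{ij}\in\{1,2,\ldots\}\cup\{\infty\}$. Any two vertices $i,j$ may be joined by an edge, at cost $d(i,j)\ge0$. A pair with $u_{ij}<\infty$ is a *demand*. A graph on $V$ is *feasible* if it joins every demand $i,j$ by a path of at most $u_{ij}$ edges.

The METRIC MINIMUM SPANNING TREE WITH HOP RESTRICTIONS PROBLEM (RHMST) asks for the cheapest feasible spanning tree. The METRIC MINIMUM NETWORK WITH HOP RESTRICTIONS PROBLEM (RHMN) asks for the cheapest feasible graph. In the latter problem, connectivity can be imposed by replacing $\infty$ with $n-1$.

Hassin and Levin [14] posed the RHMST for general matrices and treated the case $u_{ij}\in\{1,2,\infty\}$. For this case they decided feasibility in polynomial time and gave a constant factor approximation. They also observed that the 1.463 lower bound of Guha and Khuller [12] for facility location applies to it.

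The best studied case with larger requirements has a root that must be within $k$ hops of every vertex. Althaus et al. [1] gave an $O(\log n)$-approximation for it, and Kantor and Peleg [15] gave a constant ratio for every fixed $k$. For a common bound on all pairs, Bhore and Milenković [3] compared the cost of low-hop spanners of tree and doubling metrics with that of a minimum spanning tree.

Pairwise requirements have mostly been studied with non-metric costs. There, Dodis and Khanna [8] proved $2^{\log^{1-\varepsilon}n}$-hardness already for three hops. The polylogarithmic algorithms of Haeupler, Hershkowitz and Zuzic [13], Filtser [9], and Chekuri and Jain [4] therefore relax the hop bounds. The recent algorithm of Gholami and Hajiaghayi [10] loses a logarithmic factor both in the cost and in the number of hops. We know of no published polylogarithmic approximation for metric costs that meets arbitrary pairwise requirements exactly.

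We determine the approximability of both problems up to lower order factors. In the following statements $\varepsilon>0$ is any constant.

- The RHMST is NP-hard to approximate within $n^{1-\varepsilon}$ when $u_{ij}\in\{3,\infty\}$, and its feasibility question is NP-complete when $u_{ij}\in\{1,3,\infty\}$ (Theorem 3.3). A star is an $(n-1)$-approximation whenever no requirement equals 1. Thus neither result of [14] extends to three hops unless $P=NP$.
- The RHMN has a randomized polynomial algorithm, for every requirement matrix, whose output is always feasible and whose expected ratio is $O(\log n\log\log n)$ (Theorem 5.6).
- The RHMN with $u_{ij}\in\{3,\infty\}$ cannot be approximated within $(\log n)^{1-\varepsilon}$ in polynomial time, unless $NP\subseteq BPTIME(n^{O(\log n)})$ (Theorem 6.6).

Our hard instances contain distinct vertices at distance zero, as [14] allows. Adding a sufficiently small amount to all distances removes this feature.

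## 2 Preliminaries

For a tree $T$, we denote by $n_T(v,w)$ the number of edges in its $v-w$ path. We write $B(v,r)=\{w:d(v,w)\le r\}$. A *measure* on $V$ is a non-negative function $m$, and $m(A)=\sum_{a\in A}m(a)$. We assume that $n$ is sufficiently large, and we let $\beta=2^b$ be the least power of two that is at least $10\ln n$.

We need two known constructions. The first is the clustering step of facility location algorithms [20]. The second uses the exponential shifts of Miller, Peng and Xu [19].

**Lemma 2.1** *Given a measure $w$ and $\theta>0$, one can compute a set $N(w,\theta)$ of at most $w(V)/\theta$ vertices such that, whenever $w(B(v,\rho))\ge\theta$, this set meets $B(v,2\rho)$.*

**Proof:** If $w(V)<\theta$, take the empty set. Otherwise give each vertex its smallest ball of measure at least $\theta$. Scan the vertices by non-decreasing radius, and select a vertex if its ball is disjoint from those already selected. Every ball meets a selected ball whose radius is no larger. ∎

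**Lemma 2.2** *For every $r>0$ one can sample a map $h:V\to V$ such that, for every $v$, we always have $d(v,h(v))\le\beta r$, and $\mathbb E\,|h(B(v,5r))|\le15$.*

**Proof:** Draw independent exponential variables $X_c$, $c\in V$, with mean $5r$. Let $h(v)$ be the vertex $c$ that maximizes $X_c-d(v,c)$.

Fix $v$, $c$, and all the variables except $X_c$. There is a threshold $y$ such that, almost surely, $h(v)=c$ if and only if $X_c>y$. If $c\in h(B(v,5r))$, then the triangle inequality gives $X_c\ge y-10r$. This event has probability at most $e^2\Pr[X_c>y]$. Summing over $c$ gives $\mathbb E|h(B(v,5r))|\le e^2$.

With probability at least $1/2$, all the variables are at most $10r\ln n$. We resample until this holds. The expectation at most doubles, and $d(v,h(v))\le X_{h(v)}\le\beta r$. ∎

## 3 The solution must be a tree

In this section we prove the hardness of the RHMST. We first allow requirements up to 4, and then simulate them by requirements of 3.

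**Lemma 3.1** *Given a 3-CNF formula, one can construct in polynomial time a set $X$ of terminals and requirements $u'\in\{1,2,3,4,\infty\}$ on $X$ with the following properties. If the formula is satisfiable, then some tree with vertex set $X$ meets the requirements. If some tree whose vertex set contains $X$ meets them, then the formula is satisfiable.*

**Proof:** There is a terminal $r$, and there are two terminals $\ell^1,\ell^2$ for every literal $\ell$. We set
$$u'(\ell^h,\bar\ell^h)=1,\qquad u'(r,\ell^h)=2,\qquad u'(\ell^1,\bar\ell^2)=3\qquad(h=1,2).$$
Every clause $\ell_1\vee\ell_2\vee\ell_3$ has its own terminals $a_k,b_k$, $k=1,2,3$. For $k\ne l$ and $h=1,2$ we set
$$u'(a_k,b_k)=1,\qquad u'(a_k,a_l)=u'(b_k,b_l)=3,\qquad u'(a_k,\ell_k^h)=4 .$$
We root trees at $r$. A *branch* is the subtree of a child of $r$.

Given a satisfying assignment, make $\ell^h$ a child of $r$ and $\bar\ell^h$ a child of $\ell^h$, for every true literal $\ell$. For a clause in which, say, $\ell_1$ is true, add the edges
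$$(r,a_2),\ (a_2,b_2),\ (a_2,a_3),\ (a_3,b_3),\ (a_2,b_1),\ (b_1,a_1).$$
The depths of $a_1,a_2,a_3$ are $3,1,2$, and all the requirements hold.

Conversely, consider a tree that meets the requirements. In each pair $\ell^h,\bar\ell^h$, one terminal has depth 1 and the other is its child. Hence different pairs lie in different branches. Declare $\ell$ true if $\ell^1$ has depth 1. If $\ell$ is false, then $u'(\ell^1,\bar\ell^2)=3$ forces $\bar\ell^2$ to have depth 1, so both $\ell^1$ and $\ell^2$ have depth 2.

Suppose that all the literals of a clause are false. Each $a_k$ lies outside the branch of $\ell_k^1$ or of $\ell_k^2$, and so its depth is at most 2. The depths of $(a_k,b_k)$ are therefore $(1,2)$, $(2,1)$ or $(2,3)$.

No pattern occurs twice, because two vertices of equal depth with different parents are at least four edges apart. So each pattern occurs once. The pairs with the first two patterns lie in different branches, and the $b$-terminal of depth 3 lies outside one of these branches. It is then at least four edges away from the $b$-terminal of that pair, a contradiction. ∎

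**Lemma 3.2** *Let $Z$ be a set of at least three vertices of a tree $T$ that are pairwise at most three edges apart. There is a vertex $c(Z)$ that is adjacent to at least $(|Z|-2)/2$ members of $Z$, and is an inner vertex of a path between two members of $Z$. If $Z'$ is another such set and $n_T(z,z')\le3$ for all $z\in Z$, $z'\in Z'$, then $n_T(c(Z),c(Z'))\le1$.*

**Proof:** A longest path between members of $Z$ has one or two inner vertices. Every member of $Z$ is one of these inner vertices or is adjacent to one. Let $c(Z)$ be the inner vertex with the most neighbors in $Z$.

For every vertex $y$, one of the two ends $z$ of this path satisfies $n_T(y,z)\ge n_T(y,c(Z))+1$. Apply this first to $Z'$ with $y=c(Z)$, obtaining $z'$. Then apply it to $Z$ with $y=z'$, obtaining $z$. We get $3\ge n_T(z,z')\ge n_T(c(Z),c(Z'))+2$. ∎

**Theorem 3.3** *For every $\varepsilon>0$, it is NP-hard to approximate the RHMST within $n^{1-\varepsilon}$ when $u_{ij}\in\{3,\infty\}$. Deciding whether a feasible spanning tree exists is NP-complete when $u_{ij}\in\{1,3,\infty\}$.*

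**Proof:** Start from Lemma 3.1. Form a graph $Q$ by representing each finite requirement $u'(v,w)$ as a $v-w$ path with $u'(v,w)$ edges and new inner nodes. Let $N$ be the number of nodes of $Q$.

Replace each node $y$ by a set $Z_y$. It has $M\ge3$ vertices if $y$ is a terminal, and three vertices otherwise. Two vertices have requirement 3 if they lie in the same set or in the sets of adjacent nodes. Their distance is 0 if they lie in the same set, and 1 otherwise.

Suppose that the formula is satisfiable. Choose a leader in the set of each terminal, build the tree of Lemma 3.1 on the leaders, and attach the other members of each set to its leader. Map the inner nodes of $Q$ to leaders so that adjacent nodes of $Q$ have equal or adjacent images. Attach the three vertices of each inner node to its image. This tree is feasible and costs at most $3N$.

Suppose that the formula is not satisfiable, and let $T$ be feasible. By Lemma 3.2, $n_T(c(Z_v),c(Z_w))\le u'(v,w)$ for all terminals $v,w$. By Lemma 3.1, the vertices $c(Z_v)$ cannot all be distinct. So $c(Z_v)\notin Z_v$ for some terminal $v$, and $T$ costs at least $(M-2)/2$. Take $M=N^k$. Then $n\le N^{k+1}$, and the gap exceeds $n^{1-\varepsilon}$ for a large constant $k$.

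For the second claim take $M=3$, and give each leader requirement 1 with the other two members of its set. The first tree remains feasible. In any feasible tree, $c(Z_v)$ is the leader of $Z_v$, so the formula is satisfiable. ∎

If no requirement equals 1, then every star is feasible, and each of its edges costs at most a minimum spanning tree. Hence the exponent in Theorem 3.3 is optimal.

## 4 Connecting a vertex to its hubs

In this section and the next we approximate the RHMN. Here we construct edges that let every vertex reach certain common meeting points, in no more hops than a fractional solution needs to travel a comparable distance.

We first normalize the metric. Let $D_0$ be the largest distance of a demand. Joining every demand directly costs at most $n^2D_0/2$, and the optimum is at least $D_0$. So we may assume that $D_0>0$. Replace $d(p,q)$, for $p\ne q$, by $\min\{d(p,q),n^2D_0\}+D_0/n^2$. This is a metric, and the optimum at most doubles. A solution that uses a truncated edge can be replaced by the direct solution, and any other solution is no more expensive in the original metric.

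Now scale $d$ so that the least distance between distinct vertices is $32\beta^2$, and let $opt$ be the resulting optimum. Let $L$ be the least integer such that $2^L$ is at least the largest distance. Then $L=O(\log n)$. The *scales* are the numbers $2,4,\ldots,2^L$.

Let $\bar u=2\lceil\log_2n\rceil$. A demand is *short* if $u_{ij}\le\bar u$, and *long* otherwise.

**Lemma 4.1** *The long demands can be satisfied at cost $O(\log n)\,opt$.*

**Proof:** Compute a 2-approximate Steiner forest for these demands [11]. Order the vertices of each tree by depth-first search. The path through them in this order costs at most twice the tree. Build a balanced binary search tree on this order. It has depth at most $\log_2n$, and the edges of each level together cost at most the path. ∎

For the short demands we solve a linear program. It minimizes $\sum_{\{p,q\}}d(p,q)x_{pq}$, where $x_{pq}=x_{qp}\ge0$. For each short demand, with $u=u_{ij}$, it requires a random *walk* $i=W_0,W_1,\ldots,W_u=j$, in which consecutive vertices may coincide. For all $p\ne q$, the expected number of steps of this walk between $p$ and $q$ must be at most $x_{pq}$.

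A walk is a unit flow in a layered graph. Hence the program has polynomial size, and flow decomposition gives distributions of polynomial support. Denote its value by $\Lambda$. Then $\Lambda\le opt$.

For each scale $r$ define the measure
$$w_r(p)=\sum_{q:\ d(p,q)\ge r/(64\bar u)}x_{pq}\min\{1,d(p,q)/r\}.$$
For a fixed pair $p,q$, the scales below $d(p,q)$ contribute a geometric series to $\sum_r r\,w_r(V)$, and only $O(\log\bar u)$ larger scales contribute. Therefore,
$$\sum_r r\,w_r(V)=O(\Lambda\log\bar u).\tag{1}$$

**Observation 4.2** *Let $1/32\le\alpha\le1$, and consider the walk of a short demand, in either direction. Suppose that with probability at least $\pi$ its steps that start in $A$ have total length at least $\alpha r$. Then $w_r(A)\ge\alpha\pi/2$.*

Indeed, the steps shorter than $r/(64\bar u)$ have total length at most $\alpha r/2$. On the stated event, the other steps from $A$ contribute at least $\alpha/2$ to the sum of the terms $\min\{1,d(p,q)/r\}$.

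For every scale $r$, sample two independent maps $h_r$ and $g_r$ by Lemma 2.2. Their values are called *hubs*. Put $\theta=2^{-10}$, and define the sets of *relays* and *ports*
$$R_r=\bigcup_{r'\ge r}N(w_{r'},\theta/\bar u),\qquad P_r=\bigcup_{r'\ge r}N(w_{r'},\theta).$$
The *access edges* are the following, for every scale $r$.

- Each $v\in R_r$ is joined to a vertex of $B(v,8r)\cap R_{r'}$, for the largest $r'$ for which one exists. It is also joined to a vertex of $B(v,8r)\cap P_{r'}$, for the largest $r'$ for which one exists, if there is any.
- Each $p\in P_r$ is joined to all the vertices of $h_r(B(p,2r))\cup g_r(B(p,2r))$.

Loops are ignored throughout.

**Lemma 4.3** *The expected cost of the access edges is $O(\Lambda\log n\log\log n)$.*

**Proof:** It is at most $16\sum_r r|R_r|+30(\beta+2)\sum_r r|P_r|$. By Lemma 2.1 and (1), the first sum is $O(\Lambda\bar u\log\bar u)$ and the second is $O(\Lambda\log\bar u)$. ∎

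For the walk of a short demand that starts at $i$, let $M_t=\max_{s\le t}d(i,W_s)$.

**Lemma 4.4** *Let $\sigma$ be a scale with $\Pr[M_t>\sigma/16]\ge1/8$, and let $z\in B(i,\sigma)$. Then $i$ is joined to each of $h_\sigma(z)$ and $g_\sigma(z)$ by a path of at most $t$ access edges.*

**Proof:** It suffices to reach a port of $P_\sigma\cap B(i,\sigma)$ with at most $t-1$ edges.

Let $\rho$ be the least number, among 0 and the scales, with $w_\sigma(B(i,\rho))\ge\theta$. The walk leaves $B(i,\sigma/16)$ with probability at least $1/8$, so Observation 4.2 gives $\rho\le\sigma/16$. If $\rho=0$, then $i\in P_\sigma$ and we are done.

Otherwise let $a_0=0$. As long as $a_s<\rho$, let $a_{s+1}$ be the largest scale $r\le\rho$ with $w_r(B(i,a_s))\ge\theta/\bar u$. The walk leaves $B(i,a_s)$ with probability at least $1/8$. By Observation 4.2, $a_1$ exists and $a_{s+1}\ge\min\{4a_s,\rho\}$. Let $\tau$ be the index with $a_\tau=\rho$.

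We first show that $\tau$ edges suffice. We construct a path $i=v_0,v_1,\ldots,v_{\tau-1}$ such that
$$v_s\in R_{a_{s+1}}\quad\text{and}\quad d(i,v_s)\le12a_s.$$
This holds for $s=0$ by Lemma 2.1. Let $s+1\le\tau-1$, so that $a_{s+1}\ge4a_s$. By Lemma 2.1, some vertex of $R_{a_{s+2}}$ is within $2a_{s+1}$ of $i$, and hence within $5a_{s+1}$ of $v_s$. So an access edge of length at most $8a_{s+1}$ leads from $v_s$ to a vertex $v_{s+1}\in R_{a_{s+2}}$, and $d(i,v_{s+1})\le11a_{s+1}$.

Finally, $v_{\tau-1}\in R_\rho$ is within $6\rho$ of $i$, and some port of $P_\sigma$ is within $2\rho$ of $i$. So one more edge leads to a port of $P_\sigma$ within $14\rho\le\sigma$ of $i$.

It remains to show that $\tau\le t-1$. Suppose that $\tau\ge t$. For $s\le t-2$ we have $a_{s+1}<\rho$, and maximality gives $w_{2a_{s+1}}(B(i,a_s))<\theta/\bar u$. A step from $B(i,a_s)$ to the outside of $B(i,a_{s+1})$ is longer than $a_{s+1}/2$. By Observation 4.2, step $s+1$ is of this kind with probability less than $8\theta/\bar u$.

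Thus, with probability at least $1/8-8\theta\ge1/16$, we have both $W_s\in B(i,a_s)$ for all $s\le t-1$ and $M_t>\sigma/16$. Since $a_{t-1}\le\rho/2\le\sigma/32$, step $t$ then starts in $B(i,a_{t-1})$ and is longer than $\sigma/32$. Observation 4.2 gives $w_\sigma(B(i,a_{t-1}))\ge2^{-10}=\theta$. This contradicts the minimality of $\rho$. ∎

Let $r_t$ be the least scale $r\ge2\beta$ with $\Pr[M_t>r]<1/8$. The sequence $r_t$ is non-decreasing, and $r_0=2\beta$.

**Corollary 4.5** *If $\sigma\le8r_t$ is a scale and $z\in B(i,\sigma)$, then $i$ is joined to each of $h_\sigma(z)$ and $g_\sigma(z)$ by a path of at most $t$ access edges.*

**Proof:** If $r_t>2\beta$, then $\Pr[M_t>r_t/2]\ge1/8$ and Lemma 4.4 applies. If $r_t=2\beta$, then $\beta\sigma$ is below the least distance, so $z$ and both hubs equal $i$. ∎

## 5 An approximation algorithm for general requirements

In this section we satisfy the short demands that the access edges may miss. We will see that each of them lacks a single edge in the middle of its path. The difficulty is to make many demands share these edges.

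Fix a short demand $i,j$, with $u=u_{ij}$. Let $D$ be the scale with $D/2<d(i,j)\le D$. Define $M'_t$ and $r'_t$ like $M_t$ and $r_t$, using the reversed walk from $j$. We have $r_0\le D/16$ and $r_u\ge D$, and the same holds for $r'$. Let $s$ and $t$ be the last indices with $r_s\le D/16$ and $r'_t\le D/16$. The demand is *critical* if $s+t+1=u$.

**Lemma 5.1** *The access edges satisfy every short demand that is not critical.*

**Proof:** If $s+t\ge u$, then with positive probability $W_s$ is within $D/16$ of both $i$ and $j$, which is impossible. So $s+t+2\le u$. By Corollary 4.5, the hub $h_D(i)$ is reached from $i$ in $s+1$ hops and from $j$ in $t+1$ hops. ∎

Consider a critical demand, and name its ends so that $r_s\le r'_t$. Write $r=r_s$, $r'=r'_t$, and, if $s\ge1$, $r^-=r_{s-1}$. The walk is *good* if $M_s\le r$, $M'_t\le r'$, and, if $s\ge1$, $M_{s-1}\le r^-$. Define
$$\mu(a)=\Pr[\text{the walk is good and }W_s=a].$$
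This measure is supported on $B(i,r)$, and $\mu(V)\ge5/8$. In a good walk $W_{s+1}\in B(j,r')$, and hence
$$d(W_s,W_{s+1})\ge D/4.\tag{2}$$

Let $\rho\le r$ be the least scale such that $\mu(B(z,\rho))\ge1/4$ for some $z\in B(i,r)$. Fix such a vertex $z$, the *center* of the demand.

We will route the demand through a hub of $z$ at a scale between $\rho$ and $r$. To make different demands agree on this scale, we choose an exponent that is as round as possible in binary. Write $\rho=2^{k_1}$ and $r=2^{k_2}$, and note that $k_2\ge b+1$. For a positive integer $k$, let $\nu(k)$ be the largest power of two that divides $k$. The *index* of the demand is the integer
$$k\in[\min\{k_1,k_2-b\},\ k_2-b]$$
that maximizes $\nu(k)$.

- If $d(i,z)\le\beta2^k$, the demand is *near*, and we set $\sigma=\beta2^k$.
- Otherwise the demand is *far*, and we set $\sigma=2^k$.

The *junction* of the demand is $y=g_\sigma(z)$. Among these objects, only $y$ depends on the random maps. Define
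$$J_k=[k-\nu(k)-2,\ k+\nu(k)+b+3],\qquad \Delta=2\log_2L+b+7=O(\log\log n).$$

**Lemma 5.2** *Every critical demand satisfies $\rho\le\sigma\le r$ and $[k_1-2,k_2+3]\subseteq J_k$. A far demand has $s\ge1$. Every integer lies in at most $\Delta$ of the intervals $J_1,\ldots,J_L$.*

**Proof:** Since $k\le k_2-b$, we have $\sigma\le r$. If $k\ge k_1$, then $\sigma\ge\rho$. If $k<k_1$, then $k=k_2-b$, so the demand is near and $\sigma=r$.

The numbers $k\pm\nu(k)$ are multiples of $2\nu(k)$, so neither lies in the interval from which $k$ was chosen. This gives the inclusion. A far demand has $z\ne i$, and hence $r>r_0$.

The integers $k$ with $\nu(k)=\nu$ are spaced $2\nu$ apart, so at most $2+(b+5)/(2\nu)$ of their intervals contain a given integer. Sum this over the powers of two $\nu\le L$. ∎

```
HOP
  input    A cost metric d and a requirement matrix.
  returns  A feasible graph H.
  begin
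    Normalize d.
    H := the edges of Lemma 4.1 for the long demands.
    Solve the linear program for the short demands.
    Sample the maps h and g, and add the access edges to H.
    for every critical demand i, j, with junction y
        Add the middle edge (y, h_{r'}(j)).
        if the demand is far
            then add the entry edge (h_{r^-}(i), y).
    return the cheaper of H and the direct solution.
  end HOP
```

Figure 1: Algorithm HOP

Algorithm HOP is given in Figure 1. To bound its cost, we count distinct junctions. Given a set $\mathcal F$ of critical demands with a common value of $\sigma$, let $\mathcal F^*$ be a maximal subset whose centers are pairwise more than $4\sigma$ apart.

**Lemma 5.3** *The expected number of distinct junctions in $\mathcal F$ is at most $15|\mathcal F^*|$. If $m$ is a measure such that each demand in $\mathcal F$ has $\mu\le m$ on $B(z,\rho)$, then $|\mathcal F^*|\le4m(V)$.*

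**Proof:** Every center is within $4\sigma$ of a center of $\mathcal F^*$, so Lemma 2.2 gives the first claim. The balls $B(z,\rho)$ of $\mathcal F^*$ are disjoint, and each has $m$-measure at least $1/4$. ∎

Applying this lemma separately to every scale would lose a factor of $L$. The next lemma loses only $\Delta$.

**Lemma 5.4** *Let $\mathcal F$ be any set of critical demands, and let $m$ be a measure such that $\mu\le m$ for each of them. The expected number of distinct junctions in $\mathcal F$ is $O(\Delta\,m(V))$.*

**Proof:** We treat the near and the far demands separately, so we may assume that the index determines $\sigma$. Let $\mathcal F_k$ consist of the demands of index $k$. By Lemma 5.3, it suffices to bound $\sum_k|\mathcal F^*_k|$.

The indices with $1\in J_k$ contribute at most $4\Delta m(V)$. Consider the other indices. Their demands have $k_1>1$, so the minimality of $\rho$ gives $\mu(B(a,\rho/2))<1/4$ for every $a\in B(i,r)$.

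For the analysis, draw two independent random sets $T',T''$. Each contains every vertex $a$ independently with probability $1-e^{-m(a)}$. Put $T=T'\cup T''$, so that $\mathbb E|T|\le2m(V)$. A demand is *caught* if there are vertices
$$a\in T'\cap B(i,r)\cap B(z,\rho)\quad\text{and}\quad a'\in (T''\cap B(i,r))\setminus B(a,\rho/2).$$
Exposing $T'$ first, we see that this has probability at least $(1-e^{-1/4})(1-e^{-3/8})>1/15$.

Fix a non-empty outcome $T$. For $l\ge L$, let $T_l$ consist of one fixed point of $T$. For $l<L$, let $T_l\supseteq T_{l+1}$ be a maximal subset of $T$ whose points are pairwise more than $2^l$ apart. Every point of $T$ is within $2^l$ of $T_l$.

Write $J_k=[l,l']$, and consider a caught demand of $\mathcal F_k^*$. By Lemma 5.2, $2^l\le\rho/4$ and $2^{l'}\ge8r$. Choose points $c,c'\in T_l$ within $\rho/4$ of $a,a'$, respectively. Then
$$c\ne c',\qquad d(c,c')\le3r<2^{l'}/2,\qquad d(z,c)\le2\sigma.$$
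By the last inequality, different demands of $\mathcal F_k^*$ have different points $c$. Hence at most $|T_l\setminus T_{l'}|$ caught demands have $c\notin T_{l'}$.

If $c\in T_{l'}$, then $c'\notin T_{l'}$. Moreover, $c'$ determines $c$, which is the only point of $T_{l'}$ within $2^{l'}/2$ of $c'$. Altogether, at most $2|T_l\setminus T_{l'}|$ demands of $\mathcal F_k^*$ are caught.

A point belongs to $T_l\setminus T_{l'}$ only if the largest subscript of a set that contains it lies in $J_k$. This happens for at most $\Delta$ indices $k$. So at most $2\Delta|T|$ demands of the sets $\mathcal F_k^*$ are caught in total. Taking expectations bounds the sum of the remaining terms $|\mathcal F_k^*|$ by $60\Delta m(V)$. ∎

**Lemma 5.5** *The expected cost of the middle and entry edges is $O(\Lambda\log n\log\log n)$.*

**Proof:** Put $S_\lambda(a)=h_\lambda(B(a,5\lambda))$. A *type* is a triple $(\lambda,\delta,v)$, where $\lambda\le\delta$ are scales and $v\in V$. Its measure is
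$$m_{\lambda,\delta,v}(a)=\sum\{x_{aq}:\ d(a,q)\ge\delta/4,\ v\in S_\lambda(a)\cup S_\lambda(q)\}.$$
Let $X_\delta$ be the sum of $x_{aq}$ over the ordered pairs with $d(a,q)\ge\delta/4$. By Lemma 2.2 and a geometric series,
$$\mathbb E\sum_v m_{\lambda,\delta,v}(V)\le30X_\delta,\qquad \sum_\delta\delta X_\delta\le16\Lambda.\tag{3}$$

Fix the maps $h$. We assign each edge a type $(\lambda,\delta,v)$ such that the edge joins $v$ to a junction and costs at most $2\delta+2\beta\lambda$. We then show that a type with measure $m$ has $O(\Delta m(V))$ distinct edges, in expectation over the maps $g$.

A middle edge gets the type $(r',D,h_{r'}(j))$. Its cost is at most $\beta\sigma+r+D+\beta r'\le2D+2\beta r'$. In a good walk, $W_{s+1}\in B(j,r')$, and so $v\in S_{r'}(W_{s+1})$. Together with (2), this gives $\mu\le m$. Lemma 5.4 applies.

An entry edge gets the type $(r^-,\delta,h_{r^-}(i))$, where $\delta$ is the least scale that is at least $\max\{r^-,d(i,z)\}$. The demand is far, so $\beta\sigma<d(i,z)$, and the edge costs at most $\beta r^-+2\delta$. We claim that $\mu\le m$ on $B(z,\rho)$. Consider a good walk with $W_s=a\in B(z,\rho)$, and note that $\rho\le d(i,z)/4$.

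- If $\delta\ge8r^-$, take $q=W_{s-1}\in B(i,r^-)$. Then $v\in S_{r^-}(q)$. Since $d(i,z)>\delta/2$, we have $d(a,q)\ge\frac34d(i,z)-r^-\ge\delta/4$.
- If $\delta\le4r^-$, then $d(i,a)\le5r^-$, so $v\in S_{r^-}(a)$. Take $q=W_{s+1}$. By (2), $d(a,q)\ge D/4\ge\delta/4$.

The claim follows. Also $\rho\le\delta\le r$, so $\log_2\delta\in J_k$. Hence the entry edges of one type involve at most $\Delta$ indices. By Lemma 5.3, their expected number is at most $60\Delta m(V)$.

By (3), the total expected cost is
$$O(\Delta)\sum_\delta\sum_{\lambda\le\delta}(\delta+\beta\lambda)X_\delta=O(\Delta(L+\beta)\Lambda).\qquad∎$$

**Theorem 5.6** *For every cost metric and every requirement matrix, Algorithm HOP runs in expected polynomial time and returns a feasible graph. Its expected cost is $O(\log n\log\log n)$ times the optimum of the RHMN.*

**Proof:** By Lemmas 4.1 and 5.1, we need to check feasibility only for a critical demand. If it is near, then $z\in B(i,\sigma)$ and $\sigma\le r_s$, so by Corollary 4.5 the vertex $i$ reaches $y$ in $s$ hops. If it is far, then $i$ reaches $h_{r^-}(i)$ in $s-1$ hops, and the entry edge leads to $y$. The middle edge leads on to $h_{r'}(j)$, which is within $t$ hops of $j$. The total is $s+1+t=u_{ij}$.

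The cost is bounded by Lemmas 4.1, 4.3 and 5.5. All the probabilities used by the algorithm are computed from distributions of polynomial support. ∎

## 6 A lower bound for three hops

In this section we show that the exponent of $\log n$ in Theorem 5.6 is optimal. The notation of the last two sections is no longer in use.

Metric costs let a solution merge nearby hubs, which defeats the usual reductions. We prevent such merging by a metric that is locally tree-like. Large girth has served a similar purpose for buy-at-bulk design [2] and for spanners [5]. Here the metric must also be small and highly symmetric, and we obtain it from a matrix group.

A *unique game* is a bipartite multigraph with a finite set of labels and a permutation $\pi_e$ of the labels for each edge $e=(v,w)$. A labeling $\alpha$ satisfies $e$ if $\alpha(w)=\pi_e(\alpha(v))$. The *value* of the game is the largest fraction of edges that one labeling satisfies. In a *shift game* the labels form a finite field and $\pi_e(a)=a+s_e$. We use three published results.

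**(A)** (A consequence of the 2-to-2 theorem of Khot, Minzer and Safra [17].) For every $\eta>0$ there is $R$ such that it is NP-hard to distinguish unique games with $R$ labels and value at least $1/3$ from those of value at most $\eta$.

**(B)** (Dinur, Mossel and Regev [6, Theorem 3.1], with the Gaussian term bounded by hypercontractivity.) For every prime $p$ there are $k$ and $\delta>0$ such that the following holds for all $R$. Let $x\in\mathbb F_p^R$ be uniform, and obtain $y$ by resampling each coordinate independently with probability $1/2$. Let $f,g:\mathbb F_p^R\to[0,1]$ have mean $1/p$. If no coordinate has degree-$k$ influence at least $\delta$ on both, then $\mathbb E[f(x)g(y)]\le2p^{-4/3}$. The degree-$k$ influences of such a function sum to at most $k$.

**(C)** (Dinur and Steurer [7, Corollary 1.3].) If a unique game has value at most $\gamma$, then its $r$-fold parallel repetition has value at most $(4\gamma)^{r/4}$.

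The next lemma is the reduction of Khot, Kindler, Mossel and O'Donnell [16], started from (A).

**Lemma 6.1** *For every $\gamma>0$ and every sufficiently large prime $p$, it is NP-hard to distinguish shift games over $\mathbb F_p$ of value at least $1/6$ from those of value at most $\gamma$.*

**Proof:** Take a game from (A). The new vertices are the pairs $(v,x)$, where $x\in\mathbb F_p^R$ and $x_1=0$. A labeling of them extends uniquely to functions $f_v:\mathbb F_p^R\to\mathbb F_p$ with $f_v(x+c\mathbf 1)=f_v(x)+c$.

To generate a constraint, choose an edge $e=(v,w)$ and a uniform $x$. Independently for each $a$, set $y_{\pi_e(a)}=x_a$ with probability $1/2$, and choose $y_{\pi_e(a)}$ uniformly otherwise. The constraint $f_v(x)=f_w(y)$ is a shift constraint. Listing the equally likely outcomes gives a multigraph.

If $\alpha$ has value at least $1/3$, then the functions $f_v(x)=x_{\alpha(v)}$ give value at least $1/6$.

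Conversely, consider any labeling. Each indicator function $1[f_v=c]$ has mean $1/p$. List at $v$ the coordinates that have degree-$k$ influence at least $\delta$ on one of these indicators. There are at most $pk/\delta$ of them. If $\pi_e$ matches no listed coordinate of $v$ to one of $w$, then by (B) at most a $2p^{-1/3}$ fraction of the constraints of $e$ hold.

If the original value is at most $\eta$, then choosing random listed labels shows that the other edges form a fraction of at most $(pk/\delta)^2\eta$. Choose $p$, and then $\eta$, so that both fractions are at most $\gamma/2$. ∎

Fix an integer $K\ge20$. Apply Lemma 6.1 with $4\gamma=2^{-12K}$ and $p\ge2^{3K}$, and let $n_0$ be the size of the resulting game, which we assume to be large. Set
$$r=\lceil(\log_2\log_2n_0)/K\rceil,\qquad\tau=2^{Kr},\qquad\kappa=8^r,\qquad q=p^r\ge\tau^3.$$
The $r$-fold repetition is a shift game $G=(A,B,E)$ over $\mathbb F=\mathbb F_q$, since the additive group of $\mathbb F$ is $\mathbb F_p^r$. We may assume that it has no isolated vertices. By (C), its value is either at least $6^{-r}$ or at most $\tau^{-3}$. For large $r$,
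$$(1-6^{-r})^\kappa\le1/q.\tag{4}$$

Let $\Sigma=\{1,\ldots,\kappa\}\times\mathbb F$. A tuple $\mathbf e=(e_1,\ldots,e_\kappa)\in E^\kappa$ permutes $\Sigma$ by $\phi_{\mathbf e}(k,a)=(k,a+s_{e_k})$.

Suppose that a group is generated by subgroups $\Gamma_\lambda$, $\lambda\in\Sigma$. A *letter* with *label* $\lambda$ is a non-identity element of $\Gamma_\lambda$. A word is *reduced* if consecutive letters have different labels. The following construction uses Margulis's idea [18] of obtaining large girth from finite quotients of free matrix groups.

**Lemma 6.2** *There is an explicit group $\Gamma$, generated by subgroups $\Gamma_\lambda$, $\lambda\in\Sigma$, of order $q$, with the following properties.*

1. $\log|\Gamma|=O(\tau\kappa^2\log q)$.
2. *Different reduced words of length at most $8\tau$ represent different elements.*
3. *For every $\mathbf e\in E^\kappa$ there is an automorphism of $\Gamma$, also denoted $\phi_{\mathbf e}$, that maps each $\Gamma_\lambda$ onto $\Gamma_{\phi_{\mathbf e}(\lambda)}$.*

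**Proof:** Give $\mathbb F^{2\kappa+2}$ a basis $f_0,f'_0,\ldots,f_\kappa,f'_\kappa$. Take the alternating form with $\langle f_k,f'_k\rangle=1$ in which vectors with different subscripts are orthogonal. Choose distinct $\theta_1,\ldots,\theta_\kappa\in\mathbb F$, and put
$$z_{(k,a)}=f_k+af'_k+f_0+\theta_kf'_0.$$
The product $\langle z_{(k,a)},z_{(l,a')}\rangle$ equals $a'-a$ if $k=l$, and $\theta_l-\theta_k$ otherwise. So it vanishes only for equal labels.

Let $N_\lambda$ be the matrix of the map $y\mapsto\langle z_\lambda,y\rangle z_\lambda$. Then $N_\lambda^2=0$. Over the ring $\mathbb F[\xi]/(\xi^{16\tau+1})$ define
$$\Gamma_\lambda=\{I+c\,\xi N_\lambda:c\in\mathbb F\},$$
and let $\Gamma$ be the group that these subgroups generate. Counting matrices gives property 1.

In the product of a reduced word of length $1\le t\le16\tau$, the coefficient of $\xi^t$ is a non-zero multiple of $N_{\lambda_1}\cdots N_{\lambda_t}$. This matrix is non-zero, because $\langle z_{\lambda_l},z_{\lambda_{l+1}}\rangle\ne0$ for every $l$ and the form is non-degenerate. So the product is not the identity, and property 2 follows.

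Consider the linear map that sends $f_k$ to $f_k+s_{e_k}f'_k$ for $k\ge1$, and fixes the other basis vectors. It preserves the form and sends $z_\lambda$ to $z_{\phi_{\mathbf e}(\lambda)}$. Conjugation by it gives property 3. ∎

Denote by $\|x\|$ the least length of a word that represents $x\in\Gamma$.

Put $\Omega=E^\kappa\times\Gamma$, choose a prime $P$ between $q^2|\Omega|$ and $2q^2|\Omega|$, and identify $\Omega$ with a subset of $\mathbb F_P$. For $\omega\in\Omega$, let $G_\omega$ be the point-line incidence graph on two copies of $\mathbb F_P^2$, in which $i$ and $j$ are adjacent when $i_2+j_2=i_1j_1+\omega$. These graphs are $P$-regular and pairwise edge-disjoint.

**Lemma 6.3** *Assign a vector $F(i)$ to each left vertex of $G_\omega$ and a vector $F'(j)$ to each right vertex, all of Euclidean norm at most 1. For a uniform edge $(i,j)$,*
$$\mathbb E[F(i)\cdot F'(j)]\le\mathbb E[F(i)]\cdot\mathbb E[F'(j)]+1/q.$$

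**Proof:** Two distinct left vertices have one common neighbor if their first coordinates differ, and none otherwise. So the bipartite adjacency matrix $C$ satisfies $CC^T=PI+J-J'$, where $J$ is the all-ones matrix and $J'$ is block diagonal with all-ones blocks. The second singular value of $C/P$ is therefore at most $P^{-1/2}\le1/q$. Apply this to each coordinate of the vectors, and use the Cauchy–Schwarz inequality. ∎

We now define an instance of the RHMN.

- There is a *left block* $(\mathbf v,i)$ for each $\mathbf v\in A^\kappa$ and $i\in\mathbb F_P^2$. There is a *right block* $(\mathbf w,j)$ for each $\mathbf w\in B^\kappa$ and $j\in\mathbb F_P^2$.
- Let $\omega=(\mathbf e,o)\in\Omega$, and let $\mathbf v,\mathbf w$ be the tuples of ends of $\mathbf e$. Each edge $(i,j)$ of $G_\omega$ gives a *link* between the blocks $(\mathbf v,i)$ and $(\mathbf w,j)$. The link carries the bijection $\psi(x)=o\,\phi_{\mathbf e}(x)$ of $\Gamma$. Two blocks have at most one link between them.
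- Each block has a *site* for every $x\in\Gamma$. The number of vertices at a site equals the number of links of its block.
- Vertices at sites $x,y$ of one block are at distance $\min\{\|x^{-1}y\|,q\}$. Vertices in different blocks are at distance $q$. This is a metric.
- A *task* consists of a link and an element $x\in\Gamma$. It imposes requirement 3 between every vertex at site $x$ of the left block and every vertex at site $\psi(x)$ of the right block. All other requirements are infinite.

Let $N$ be the number of tasks. Each site has as many vertices as tasks, so $n=2N$.

**Lemma 6.4** *If $G$ has value at least $6^{-r}$, then there is a feasible graph of cost at most $(2\kappa+2)N$.*

**Proof:** Let $\alpha$ be an optimal labeling. Choose a leader at each site, and join the vertices of the site to it at no cost. Next consider a block whose tuple is $(v_1,\ldots,v_\kappa)$. For every $k$ and every coset $x\Gamma_{(k,\alpha(v_k))}$, choose a leader in the coset and join all the vertices of the coset to it. Over all the blocks this costs at most $\kappa n=2\kappa N$.

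Suppose that $\alpha$ satisfies an edge $e_k$ of the tuple $\mathbf e$ of a link. Then $\psi$ maps the cosets of $\Gamma_{(k,\alpha(v_k))}$ to the cosets of $\Gamma_{(k,\alpha(w_k))}$. Join the leaders of corresponding cosets. These $|\Gamma|/q$ edges serve all the tasks of the link, and they cost $|\Gamma|$.

For any other link, join the leaders of corresponding sites, at cost $q|\Gamma|$. By (4), such links form a fraction of at most $1/q$. So the edges between blocks cost at most $2N$. ∎

**Lemma 6.5** *If there is a feasible graph of cost at most $\tau N$, then $G$ has value greater than $\tau^{-3}$.*

**Proof:** At each site choose a *representative*, a vertex whose incident edges have the least total cost. Call this cost the *load* of the site. Summed over all the tasks, the loads of the two sites of a task total at most $2\tau N$. Call a task *cheap* if its two loads sum to at most $8\tau$. At least $3N/4$ tasks are cheap.

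Consider a site $x$ of load at most $8\tau$. Since $8\tau<q$, every neighbor of its representative lies in the same block. That neighbor is at a site $xw$, where $w$ is a unique reduced word whose length equals the cost of the edge. The *list* of the site consists of the labels of the first letters of the non-empty words $w$. It has at most $8\tau$ labels.

A cheap task *agrees* if $\phi_{\mathbf e}$ maps a label in the list of its left site to a label in the list of its right site. We show that at least $N/2$ tasks agree.

The representatives of a cheap task are joined by a path of at most three edges, and neither of them has an edge that leaves its block. So the path has exactly three edges, and its middle edge joins the two blocks. Let the ends of the middle edge be at the sites
$$y=xw\qquad\text{and}\qquad y'=\psi(x)w'.$$
Apply $\phi_{\mathbf e}^{-1}$ to each letter of $w'$ to obtain a reduced word $w''$. Then $\psi^{-1}(y')=xw''$.

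If the task does not agree, then one of $w,w''$ is empty or their first labels differ. Hence $w^{-1}w''$ is a reduced word, of length at most $8\tau$, that represents $y^{-1}\psi^{-1}(y')$. The middle edge determines the link, and therefore this element. By Lemma 6.2, it determines the word as well. Since $x=yw^{-1}$ and $w^{-1}$ is a prefix of the word, there are at most $8\tau+1$ possibilities for $x$.

The graph has at most $\tau N/q$ edges between blocks. So at most $(8\tau+1)\tau N/q\le N/4$ cheap tasks do not agree, as required.

Give each site the uniform distribution $F$ on its list, or an arbitrary distribution on $\Sigma$ if the list is empty or undefined. For a uniform task,
$$\mathbb E\sum_{\lambda\in\Sigma}F(\mathbf v,i,x)_\lambda\,F(\mathbf w,j,\psi(x))_{\phi_{\mathbf e}(\lambda)}\ge\frac1{128\tau^2}.$$
For fixed $\mathbf e,o,x$, Lemma 6.3 lets us take $i$ and $j$ independent, at a loss of $1/q$. For fixed $\mathbf e$, the elements $x$ and $\psi(x)=o\,\phi_{\mathbf e}(x)$ are independent and uniform. Let $\bar F(\mathbf v)$ and $\bar F(\mathbf w)$ be the averages of $F$ over all the sites with the given tuple. Then
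$$\mathbb E_{\mathbf e}\sum_{\lambda\in\Sigma}\bar F(\mathbf v)_\lambda\,\bar F(\mathbf w)_{\phi_{\mathbf e}(\lambda)}\ge\frac1{128\tau^2}-\frac1q\ge\frac1{256\tau^2}.$$

By sampling from $\bar F$, we obtain a map $\chi:A^\kappa\cup B^\kappa\to\Sigma$ such that $\chi(\mathbf w)=\phi_{\mathbf e}(\chi(\mathbf v))$ with probability at least $1/(256\tau^2)$. For some $k$, this equality holds with both labels in $\{k\}\times\mathbb F$ with probability at least $1/(256\tau^2\kappa)$.

Fix the edges $e_l$, $l\ne k$, so that this probability does not decrease. The field component of $\chi$ is now a labeling of $G$. Its value is at least $1/(256\tau^2\kappa)>\tau^{-3}$. ∎

**Theorem 6.6** *Let $\varepsilon>0$. Unless $NP\subseteq BPTIME(n^{O(\log n)})$, no polynomial algorithm, deterministic or randomized, approximates the RHMN with $u_{ij}\in\{3,\infty\}$ within $(\log n)^{1-\varepsilon}$. For the same instances, approximation within any constant factor is NP-hard.*

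**Proof:** By Lemmas 6.4 and 6.5, the reduction has a gap of $\tau/(2\kappa+2)$. Since $\kappa=\tau^{3/K}$, this is at least $\tau^{1-4/K}$ for large $r$.

We have $n=2|E|^\kappa|\Gamma|^2P^3$, $|E|\le n_0^r$, and $\log_2n_0\le\tau\le2^K\log_2n_0$. By Lemma 6.2, for large $r$,
$$\log n=O(\tau\kappa^2r)\le\tau^{1+7/K}.$$
Thus the gap is at least $(\log n)^{(K-4)/(K+7)}$. Choose $K$ so that this exponent exceeds $1-\varepsilon$.

The instance is constructed deterministically in time $n^{O(1)}\le n_0^{O(\log n_0)}$. An algorithm with expected ratio $(\log n)^{1-\varepsilon}$ would, by Markov's inequality, distinguish the two cases of Lemma 6.1 with bounded error within this time.

If we take $r$ to be a large constant instead, then the reduction is polynomial, Lemmas 6.4 and 6.5 still hold, and the gap is an arbitrarily large constant. ∎
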